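# Separating the Divergences in Distributionally Robust Offline RL: The Sample Complexity of Optimally Tuned Q-Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust Q-iteration (DRQI) learns from offline data by planning against the worst model in a divergence ball around a smoothed estimate of each transition distribution. Panaganti, Xu, Kalathil and Ghavamzadeh analyzed it with total variation, Wasserstein, Kullback–Leibler (KL) and chi-square balls. They obtained the same sample complexity, $\widetilde O(S^2CH^4/\epsilon^2)$, for all four. Here $S$ is the number of states, $C$ the single-policy concentrability and $H$ the effective horizon. We ask whether the divergence matters once the radius and the smoothing are chosen as well as possible. For every $f$-divergence satisfying a mild regularity condition, we determine the best attainable guarantee up to a logarithmic factor. The behavior of $f$ near $1$ sets the horizon exponent, and its growth at infinity sets the state exponent. The sample complexity is $SCH^4/\epsilon^2$ for total variation and Wasserstein, $S^{3/2}CH^3/\epsilon^2$ for chi-square, and the minimax rate $SCH^3/\epsilon^2$ for KL, all without burn-in. The lower bounds allow the radii and the smoothing to depend on all observed transitions.

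## 1 Introduction

An offline reinforcement learning (RL) algorithm must choose a policy from a fixed dataset that may cover the state-action space very unevenly. A rarely sampled action can look good by chance, so some caution is necessary. Too much caution makes the algorithm reject good actions that the data do support.

For algorithms that subtract a penalty from the reward, this balance is well understood. Under single-policy concentrability, order $SCH^3/\epsilon^2$ samples are necessary (Rashidinejad et al., 2021), and a variance-aware penalty attains this rate up to logarithms (Li et al., 2024). Much less is known about algorithms that express caution through an uncertainty set of transition models.

### 1.1 Motivation: Should the Divergence Matter?

The DRQI algorithm of Panaganti et al. (2023) involves three design choices: a divergence, an add-$L$ estimator at the center of each ball, and a radius. Their radii are large enough to contain the true model, and their four divergences then receive the same bound. Asymptotic theory also suggests that the choice is minor, since all smooth $f$-divergences give the same variance penalty to first order (Duchi et al., 2021).

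Neither observation compares the divergences at their best. A ball need not contain the true model to give a pessimistic value. Moreover, asymptotics do not describe the rarely sampled pairs that an offline dataset of any size may contain. This leads to the following question:

> *If the smoothing and the radii of DRQI are chosen optimally, how does its sample complexity depend on the divergence?*

We answer it with one formula, which Table 1 evaluates in several cases.

| Divergence | Generator $f(t)$ | Panaganti et al. (2023) | Optimal tuning (this work) |
|---|---|---|---|
| Total variation; Wasserstein with the discrete metric | $\lvert t-1\rvert/2$ | $S^2CH^4/\epsilon^2$ | $SCH^4/\epsilon^2$ |
| Chi-square | $(t-1)^2$ | $S^2CH^4/\epsilon^2$ | $S^{3/2}CH^3/\epsilon^2$ |
| KL | $t\log t-t+1$ | $S^2CH^4/\epsilon^2$ | $SCH^3/\epsilon^2$ |
| Hellinger | $(\sqrt t-1)^2$ | – | $SCH^3/\epsilon^2$ |
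| Cressie–Read, $\alpha>1$ | $t^\alpha-\alpha t+\alpha-1$ | – | $S^{2-1/\alpha}CH^3/\epsilon^2$ |
| Puri–Vincze, $1\le p\le2$ | $\lvert t-1\rvert^p/(1+t)^{p-1}$ | – | $SCH^{2+2/p}/\epsilon^2$ |
| Puri–Vincze, $p>2$ | same | – | $SC\min\{S,\sqrt H\}^{p-2}H^{p+1}/\epsilon^p$ |

*Table 1: Sample complexity of DRQI up to logarithmic factors. Each entry in the last column is both an upper and a lower bound, in the sense of Definition 2.*

### 1.2 Comparisons and Contributions

That an uncertainty set can be much smaller than a confidence region is known in stochastic optimization (Lam, 2019; Gupta, 2019; Duchi et al., 2021) and in Bayesian robust MDPs (Russel and Petrik, 2019). Bayraksan and Love (2015) classify $f$-divergences by whether they can delete observed outcomes or create unobserved ones. Our state exponent quantifies that distinction for smoothed centers.

Shi et al. (2023) compare total variation and chi-square for learning a robust policy at a prescribed radius. Here the target is the ordinary optimal policy, and the learner chooses the radius. Li, Kuhn and Sutter (2025) prove a large-deviations optimality property for a non-rectangular set, which is a different criterion from ours.

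**Our Contributions:**

(i) We give an explicit smoothing and radius for each $f$-divergence, with a guarantee at every sample size (Theorem 1). This improves all four bounds of Panaganti et al. (2023).

(ii) We prove that no tuning does better by more than a logarithmic factor (Theorem 2).

(iii) We show that the resulting rate function is within a constant of the minimax rate exactly when $f$ is equivalent to the Hellinger generator (Corollary 2). KL misses this by a factor $\log S$ in sample size.

(iv) Panaganti et al. (2023) suggest that variance-based arguments could improve their bound. We show that this is impossible for total variation with their radii (Corollary 3).

**Comparison with Wang et al. (2024):** This is the closest work. It proves the bound $S^2CH^4/\epsilon^2$ for total variation. An earlier version claimed $SCH^4/\epsilon^2$, and Panaganti et al. (2023) identified an error in its proof. Our results show that this rate is nevertheless attainable and is the best possible. Wang et al. also reach the minimax rate with unsmoothed chi-square balls, after a burn-in that depends on the data distribution. We show that unsmoothed chi-square balls have no guarantee in terms of concentrability alone, and that the best smoothing still loses a factor $\sqrt S$. KL and Hellinger balls attain the minimax rate without burn-in.

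## 2 Preliminaries

**Notations:** For a distribution $p$ and a function $V$, write $pV=\sum_s p(s)V(s)$. The uniform distribution on the states is $U$. Constants denoted by $c$, and those hidden in $\asymp$, are positive, depend only on $f$, and may change from line to line.

**Markov Decision Process (MDP):** There are $S$ states and $A$ actions, a known reward $r\in[0,1]$, an unknown kernel $P^o$, an initial distribution $d_0$ and a discount factor $\gamma$. Put $H=1/(1-\gamma)$. Let $\pi^*$ be a deterministic optimal policy, with normalized discounted occupancy $d^{\pi^*}$.

**Offline RL:** We observe $N$ independent transitions with $(s_i,a_i)\sim\mu$ and $s_i'\sim P^o_{s_i,a_i}$. Define
$$C=\max_{s,a}\frac{d^{\pi^*}(s,a)}{\mu(s,a)},\qquad \mathrm{SubOpt}(\pi)=d_0V^{\pi^*}-d_0V^\pi .$$

**Divergences:** Let $f_\infty=\lim_{t\to\infty}f(t)/t$. With the convention $0\cdot\infty=0$, set
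$$D_f(p\|q)=\sum_{s:\,q(s)>0}q(s)f\!\left(\frac{p(s)}{q(s)}\right)+f_\infty\, p(\{q=0\}).$$

**Assumption 1.** The function $f:[0,\infty)\to[0,\infty)$ is continuous and convex, and vanishes only at $1$. For some $B\ge1$,
$$f(1+x)/B\le f(1-x)\le Bf(1+x)\qquad(0\le x\le1).$$

This assumption holds for every row of Table 1 and is in force throughout.

**Distributionally Robust Q-Iteration:** Given pseudo-counts $L_{s,a}\ge0$ and radii $\rho_{s,a}\in[0,\infty]$, define
$$\widetilde P_{s,a}(s')=\frac{N(s,a,s')+L_{s,a}}{N(s,a)+L_{s,a}S},\qquad \sigma_{s,a}(V)=\min\{pV: D_f(p\|\widetilde P_{s,a})\le\rho_{s,a}\}.$$
Here $N(\cdot)$ denotes counts, $p$ ranges over distributions, and $\widetilde P_{s,a}=U$ if the denominator is zero. Thus the center is a mixture $(1-\beta)\widehat P_{s,a}+\beta U$, where $\widehat P_{s,a}$ is the empirical distribution.

DRQI iterates the monotone $\gamma$-contraction
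$$Q(s,a)\leftarrow r(s,a)+\gamma\,\sigma_{s,a}\big(\max_bQ(\cdot,b)\big)$$
of Iyengar (2005) and Nilim and El Ghaoui (2005). Let $\widehat Q$ be its fixed point, $\widehat V=\max_a\widehat Q(\cdot,a)$, and $\widehat\pi$ a greedy policy.

**Definition 1 (Tuning rule).** Fix $S,A,\gamma$ and a confidence level $\delta$. A tuning rule computes all $L_{s,a}$ and $\rho_{s,a}$ from the observed transitions, without seeing $r$ or $d_0$. The only other requirement is that $L_{s,a}\le\bar L_N$ for a deterministic sequence $\bar L_N=o(N)$.

**Definition 2 (Guarantee).** A function $\varepsilon(m)$ that tends to $0$ as $m\to\infty$ is a *guarantee* for a tuning rule if, for every instance $(P^o,r,d_0,\mu)$ and every $m\ge1$,
$$N\ge mSC\quad\Longrightarrow\quad\mathbb P\big(\mathrm{SubOpt}(\widehat\pi)\le\varepsilon(m)\big)\ge1-\delta .$$
The associated sample complexity is $SC\inf\{m:\varepsilon(m)\le\epsilon\}$.

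This is the usual form of an offline RL bound: one algorithm, told neither $C$ nor $\epsilon$, works for all values of both.

## 3 Optimally Tuned DRQI Algorithm

Let $\varphi(x)=f(1+x)$ for $0\le x\le1$, and $\varphi(x)=xf(2)$ for $x\ge1$. Three quantities govern the rate.

**1. Sampling noise.** With $n=1/u$ samples, an event of probability $q$ is estimated with relative error about $\sqrt{u/q}$. Undoing this error, whatever $q$ is, takes radius
$$\omega(u)=\sup_{0<q\le1}q\,\varphi\big(\sqrt{u/q}\big)=u\sup_{x\ge\sqrt u}\frac{\varphi(x)}{x^2}.$$

**2. Unseen states.** Unseen states may be good but unreachable, so the ball must be able to delete the pseudo-counts. This costs about $LS/n$. One unseen state may instead be bad and have probability $1/n$. Raising its mass from $L/n$ to $1/n$ costs about $(L/n)f(1/L)$. The two costs balance when $f(1/L)=S$. Accordingly, let $t_S>1$ solve $f(t_S)=S$, and put
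$$\kappa=S/t_S,\qquad \rho_f(u)=\omega(u)+\kappa u .$$

**3. Loss of value.** A lazy random walk that moves with probability $k^2/H$ travels distance about $k$ within the horizon. Radius $\rho$ lets the adversary bias its moves by $\varphi^{-1}(H\rho/k^2)$. The resulting relative loss of value is
$$\Lambda_k(\rho)=k\,\varphi^{-1}(H\rho/k^2).$$
Let $\Lambda(\rho)$ be the maximum of $\Lambda_k(\rho)$ over real $k\in[1,k_{\max}]$, where $k_{\max}=\min\{S,\sqrt H\}$.

The *rate function* of $f$ is
$$\boxed{R_f(m)=H\min\big\{1,\ \Lambda\big(\rho_f(1/m)\big)\big\}.}$$

**Algorithm 1 (Tuned DRQI).** Let $\iota=\log(7SA/\delta)$ and $u_{s,a}=\min\{1,\iota/N(s,a)\}$. Run DRQI with
$$L_{s,a}=\frac{22\iota}{t_S},\qquad \rho_{s,a}=\begin{cases}c_0\,\rho_f(u_{s,a})&\text{if }22(1+\kappa)u_{s,a}\le1,\\ \infty&\text{otherwise,}\end{cases}$$
where $c_0$ is a sufficiently large constant depending only on $f$.

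Up to logarithms, the pseudo-count is $1/S$ for KL and $1/\sqrt S$ for chi-square.

**Theorem 1.** *The function $c\,R_f(m/\iota)$, which is at most $c\,\iota R_f(m)$, is a guarantee for Algorithm 1. Stopping after $K$ iterations from $Q_0=0$ adds at most $2\gamma^KH^2$ to this bound.*

*Proof Sketch.* The balls need not contain $P^o$. However, for any one fixed $V$, each ball is likely to contain a distribution $p$ with $pV\le P^o_{s,a}V$. A monotonicity argument transfers this property to the random vector $\widehat V$, which gives $V^{\widehat\pi}\ge\widehat V$. A Young-type inequality then bounds the adversary's effect by its divergence budget plus the one-step fluctuations of the value function. These fluctuations telescope along $\pi^*$. The full proof is in Appendix B.

## 4 Lower Bound for Every Tuning of DRQI

**Theorem 2.** *There are constants $c,S_0$, depending only on $f$, with the following property. If $S\ge S_0$, $A\ge2$, $\gamma\ge1/2$ and $\delta\le1/5$, then every guarantee of every tuning rule satisfies*
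$$\varepsilon(m)\ge c\,R_f(m)\qquad\text{for all }m\ge1 .$$

*Proof Sketch.* We use one transition kernel with four reward functions, which the tuning rule cannot distinguish. Under three of them, a lightly sampled action is slightly worse than a heavily sampled one. To avoid it, the rule must correct for sampling noise, for the pseudo-counts, and for an unseen bad state. This forces a radius of order $\rho_f(1/m)$ at a constant fraction of the states. Under the fourth reward, the lightly sampled actions are optimal, and radii of this size make DRQI reject them. The full proof is in Appendix C.

The following corollaries are also proved in Appendix C. Their lower bounds assume the conditions of Theorem 2.

**Corollary 1.** *For $\epsilon\le cH$, the best sample complexity over all tuning rules is given by Table 1, up to logarithmic factors in $S$, $A$ and $1/\delta$.*

**Corollary 2.** *The bound $R_f(m)\le c\sqrt{H^3/m}$ holds uniformly over $S$, $H\ge2$ and $m\ge1$ if and only if $f(t)\asymp(\sqrt t-1)^2$ on $[0,\infty)$.*

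**Corollary 3.**

*(a) For total variation with the radii of Panaganti et al. (2023), every guarantee satisfies $\varepsilon(m)\ge cH\min\{1,H\sqrt{S/m}\}$. Their bound $S^2CH^4/\epsilon^2$ is therefore tight.*

*(b) If $f_\infty=\infty$, as for KL and chi-square, then no tuning rule with $L_{s,a}\equiv0$ has a guarantee.*

Theorem 2 concerns guarantees of the form in Definition 2, and its hard instances have large $C$. It does not cover rules that are told $C$ or $\epsilon$, or bounds that grow faster than linearly in $C$. Such information may help: in online RL, a bonus tuned to the target accuracy can replace variance estimates (Lee and Oh, 2025).

## 5 Conclusion

We determined the sample complexity of optimally tuned DRQI for every $f$-divergence satisfying Assumption 1. Of the four sets originally proposed, only the KL ball can be tuned to the minimax rate. Total variation and Wasserstein lose a factor $H$, and chi-square loses a factor $\sqrt S$. We leave open generators with $f(0)=\infty$, and generators that vanish to different orders on the two sides of $1$.

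---

# Supplementary Materials

## A Useful Technical Results

We use two standard concentration bounds (Boucheron et al., 2013).

- **Bernstein's inequality.** Consider $n$ i.i.d. variables with variance at most $v$, each within $b$ of its mean. Their average exceeds the mean by more than $t$ with probability at most $\exp(-nt^2/(2v+2bt/3))$. In particular, with probability $1-e^{-\iota}$ the excess is at most $\sqrt{2v\iota/n}+2b\iota/(3n)$.
- **Chernoff's bound.** A binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.

The divergence $D_f$ is jointly convex and lower semicontinuous, and it does not increase when outcomes are merged (Liese and Vajda, 2006). Since $f\ge0$, every set $\mathcal B$ satisfies
$$D_f(p\|q)\ge q(\mathcal B)\,f\big(p(\mathcal B)/q(\mathcal B)\big).\tag{1}$$
The right side is read as $f_\infty p(\mathcal B)$ if $q(\mathcal B)=0$.

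Call $g$ *sublinear* if $g(u)$ is nondecreasing and $g(u)/u$ is nonincreasing. Such a function is subadditive and satisfies $g(u)\le g(\bar u)\max\{1,u/\bar u\}$.

**Lemma 1.**

*(a) The functions $\varphi^{-1},\omega,\rho_f,\Lambda_k,\Lambda$ are sublinear.*

*(b) We have $\varphi(x)\le f(2)x$, $\ \omega(u)\le f(2)\sqrt u$, and $\Lambda(\rho)\ge H\rho/f(2)$.*

*(c) For $1\le k\le\sqrt H$, we have $\Lambda_k(\omega(u))\ge\sqrt{Hu}$.*

*(d) For $y\ge-1$, we have $\varphi(|y|)\le Bf(1+y)$. For a random variable $y\in[-1,3]$, we have $\mathbb Ef(1+y)\le c\,\omega(\mathbb Ey^2)$.*

*(e) For $x\ge0$, $|X|\le1$ and $\rho>0$,*
$$x|X|\le\Lambda(\rho)\Big(X^2+\frac{|X|}{k_{\max}}+\frac{\varphi(x)}{H\rho}\Big).$$

*Proof.* By convexity of $f$, the ratio $\varphi(x)/x$ is nondecreasing and at most $f(2)$. Together with the two formulas for $\omega$, this gives (a) and (b). For (c), take $q=k^2/H$ in the definition of $\omega$.

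The first claim of (d) follows from Assumption 1 for $y\le0$, and from convexity for $y\ge0$. For the second, put $\bar u=\mathbb Ey^2$. On $[-1,3]$ we have
$$f(1+y)\le c\varphi(|y|)\le c\,\omega(y^2)\le c\,\omega(\bar u)(1+y^2/\bar u).$$
Now take expectations.

For (e), let $\theta=\max\{|X|,1/k_{\max}\}$. Taking $k=1/\theta$ gives $\varphi^{-1}(H\rho\theta^2)\le\Lambda(\rho)\theta$. Sublinearity of $\varphi^{-1}$ then gives
$$x\le\Lambda(\rho)\,\theta\Big(1+\frac{\varphi(x)}{H\rho\theta^2}\Big).$$
Multiply by $|X|$, and use $|X|\le\theta$ and $\theta|X|\le X^2+|X|/k_{\max}$. ∎

The next lemma extends the total variance argument of Azar et al. (2013) to first absolute moments.

**Lemma 2.** *Let $P$ be a Markov kernel on $S$ states with discounted occupancy $d$. Suppose that $0\le V\le H$ and $V(s)\le1+\gamma P_sV$ for all $s$. Put*
$$X_s=(V-P_sV)/H,\qquad Y_s=X_s^2+|X_s|/k_{\max}.$$
*Then $\gamma\sum_sd(s)P_sY_s\le3/H$.*

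*Proof.* Let $\psi\ge0$ be convex and nondecreasing on $[0,H]$. The identity $d=(1-\gamma)d_0+\gamma dP$ gives $\gamma\sum_sd(s)P_s\psi(V)\le\sum_sd(s)\psi(V(s))$. Convexity gives $\psi(V(s))\le(1-\gamma)\psi(H)+\gamma\psi(P_sV)$. Hence
$$\gamma\sum_sd(s)\big[P_s\psi(V)-\psi(P_sV)\big]\le\psi(H)/H,$$
and every summand is nonnegative.

The choice $\psi(y)=y^2$ gives $\gamma\sum_sd(s)P_sX_s^2\le1/H$. If $k_{\max}=\sqrt H$, conclude using $|X|/\sqrt H\le(X^2+1/H)/2$.

If $k_{\max}=S$, fix $s$ and take $\psi(y)=(y-P_sV)_+$. Keeping only the summand for $s$ gives $\gamma d(s)P_s|X_s|\le2/H$. Sum this over the $S$ states. ∎

**Lemma 3.** *Let $G$ be a finite Markov kernel with stationary distribution $\nu$, and let $G'$ be a kernel with $G'_s\ll G_s$. Let $V,V'$ be their values for a common reward in $[1/2,1]$. Suppose that $\sum_s\nu(s)\mathrm{Var}_{G_s}(V)\le H$ and*
$$\tau^2:=H\sum_s\nu(s)\chi^2(G'_s\|G_s)\le1 .$$
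*Then $\nu V'-\nu V\le\gamma H\,\nu(G'-G)V+2H\tau^{3/2}$.*

*Proof.* Define the seminorm $\|F\|^2=\sum_s\nu(s)\mathrm{Var}_{G_s}(F)$. By Cauchy–Schwarz,
$$\nu|(G'-G)F|\le\tau\|F\|/\sqrt H .$$
Let $h=V'-V$ and $e=(G'-G)V'$. Then $h=\gamma Gh+\gamma e$ and $|h|\le H/2$. By stationarity,
$$\|h\|^2\le\nu\big[h^2-(\gamma Gh)^2\big]=\gamma\,\nu[(h+\gamma Gh)e]\le H\nu|e|\le\tau\sqrt H\,(\sqrt H+\|h\|).$$
Since $\tau\le1$, it follows that $\|h\|\le2\sqrt{\tau H}$. Finally,
$$\nu h=\gamma H\nu e=\gamma H\nu(G'-G)V+\gamma H\nu(G'-G)h,$$
and the last term is at most $2H\tau^{3/2}$. ∎

## B Proofs for Optimally Tuned DRQI

Conditional on the pairs $(s_i,a_i)_{i\le N}$, the radii are fixed and the next states are independent. We work under this conditioning, except when bounding the counts.

We first show that each ball is pessimistic in any one fixed direction.

**Proposition 1.** *Fix $(s,a)$ and a vector $V$ independent of the next states sampled at $(s,a)$. With probability at least $1-4e^{-\iota}$, we have $\sigma_{s,a}(V)\le P^o_{s,a}V$.*

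*Proof.* Drop the subscripts and write $P=P^o_{s,a}$. An infinite radius makes the claim trivial. Otherwise, put $n=N(s,a)$ and $v=11\iota/n$. Then $v\le1/2$ and $LS/n=2\kappa v\le1$. Let $s_-$ minimize $V$.

*Step 1: a pessimistic distribution.* We find a distribution $p=(1+\xi)\widehat P+\ell\delta_{s_-}$ with
$$pV\le PV,\qquad|\xi|\le1,\qquad\widehat P\xi^2\le10v,\qquad0\le\ell\le v.\tag{2}$$
If $PV=V(s_-)$, take $p=\widehat P$. Otherwise, for $\lambda\in(0,1]$ define
$$Z=\lambda\frac{V-PV}{PV-V(s_-)},\qquad T=\min\{Z,1\},\qquad e(\lambda)=PT^2+P(Z-1)_+ .$$
Note that $Z\ge Z(s_-)=-\lambda$, so $|T|\le1$.

Take $\lambda=1$ if $e(1)\le v$. If not, use continuity to choose $\lambda$ with $e(\lambda)=v$. Since $PZ=0$, we have $PT=-P(Z-1)_+$. Therefore
$$PT^2\le v,\qquad-v\le PT\le0,\qquad P(T-T^2)=-e(\lambda).$$
By Bernstein's inequality, $\widehat PT$ and $\widehat PT^2$ are both within $v/2$ of their means, except with probability $4e^{-3nv/32}\le4e^{-\iota}$.

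On this event, consider the measure $(1-T)\widehat P+v\delta_{s_-}$. Since $(1-T)Z=T-T^2$, the integral of $Z$ against it is at most $v-e(\lambda)-\lambda v$. This is nonpositive for either choice of $\lambda$. The total mass of the measure lies in $[1,1+5v/2]$. Normalizing gives a distribution $p$ with $|\xi|\le\min\{1,|T|+5v/2\}$. Hence $\widehat P\xi^2\le3v+25v^2/2\le10v$, which proves (2).

*Step 2: its divergence from the center.* The smoothing weight $\beta=2\kappa v/(1+2\kappa v)$ lies in $[\kappa v,2\kappa v]$. On two disjoint copies of the state space, consider the distributions $((1+\xi)\widehat P,\ \ell\delta_{s_-})$ and $((1-\beta)\widehat P,\ \beta U)$. Merging the copies gives $p$ and $\widetilde P$. Hence, with $y=(1+\xi)(1+2\kappa v)-1$,
$$D_f(p\|\widetilde P)\le\widehat Pf(1+y)+\frac\beta Sf\Big(\frac{\ell S}\beta\Big)+\beta f(0).$$
Since $\ell S/\beta\le S/\kappa=t_S$, we have $f(\ell S/\beta)\le\max\{f(0),S\}$. So the last two terms total at most $c\kappa v$.

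Also, $y\in[-1,3]$ and $\widehat Py^2\le20v+32\kappa^2v^2$. By Lemma 1(a), (b) and (d), the first term is at most $c(\omega(v)+\kappa v)$. Thus $D_f(p\|\widetilde P)\le c_0\rho_f(\iota/n)$ for a suitable $c_0$, and $p$ lies in the ball. ∎

The next proof uses the leave-one-out construction of Agarwal et al. (2020) and Li et al. (2024). Monotonicity lets us replace their net by a single point.

**Proposition 2.** *With probability at least $1-4SAe^{-\iota}$, we have $\sigma_{s,a}(\widehat V)\le P^o_{s,a}\widehat V$ for all $(s,a)$.*

*Proof.* Fix $(s,a)$. Let $V^y$ be the fixed-point value of DRQI when $Q(s,a)$ is frozen at the number $y$. This family does not depend on the next states sampled at $(s,a)$. Moreover,
$$\|V^y-V^{y'}\|_\infty\le\max\{|y-y'|,\ \gamma\|V^y-V^{y'}\|_\infty\},$$
so $y\mapsto V^y$ is $1$-Lipschitz. Consequently the functions
$$F(y)=r(s,a)+\gamma P^o_{s,a}V^y-y,\qquad\widehat F(y)=r(s,a)+\gamma\sigma_{s,a}(V^y)-y$$
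are strictly decreasing, with unique zeros $y^*$ and $\widehat y$. Here $\widehat y=\widehat Q(s,a)$ and $V^{\widehat y}=\widehat V$.

The vector $V^{y^*}$ is independent of the next states sampled at $(s,a)$. Proposition 1 therefore gives $\widehat F(y^*)\le F(y^*)=0$, except with probability $4e^{-\iota}$. Then $\widehat y\le y^*$, so $F(\widehat y)\ge0=\widehat F(\widehat y)$. This is the claim for $(s,a)$, and a union bound finishes the proof. ∎

**Proof of Theorem 1.** On the event of Proposition 2, we have $\widehat Q\le r+\gamma P^o\widehat V$, so $V^{\widehat\pi}\ge\widehat V$. The greedy policy after $K$ iterations is $2\gamma^KH$-greedy for $\widehat Q$, so its value is at least $\widehat V-2\gamma^KH^2$. It remains to bound $d_0V^{\pi^*}-d_0\widehat V$.

Put $\bar u=\iota/m$, $\bar\rho=\rho_f(\bar u)$ and $\bar\Lambda=\Lambda(\bar\rho)$. We may assume $\bar\Lambda\le1$. Below, a subscript $s$ refers to the pair $(s,\pi^*(s))$. Write $P_s$ for its true transition distribution, $d(s)$ for its occupancy, and $\theta_s=u_s/\bar u$.

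*Step 1: the counts.* With probability at least $1-Se^{-\iota}$, every $s$ satisfies $u_s\le8\iota/(N\mu_s)$. This is trivial when $N\mu_s\le8\iota$, and follows from Chernoff's bound otherwise. Since $d(s)\le C\mu_s$ and $N\ge mSC$,
$$\sum_sd(s)\theta_s\le8.\tag{3}$$
Lemma 1(b) and (c) give $\bar u\le\bar\Lambda^2/H$ and $\kappa\bar u\le\bar\rho\le f(2)\bar\Lambda/H$. Hence
$$u_s\le\frac{u_s}{\bar\Lambda}\le\frac{\theta_s\bar\Lambda}H,\qquad\kappa u_s\le\frac{f(2)\theta_s\bar\Lambda}H,\qquad\rho_f(u_s)\le(1+\theta_s)\bar\rho.\tag{4}$$

*Step 2: one backup.* Fix $V\in[0,H]^S$ depending only on the counts $N(s,a)$. Define $X_s,Y_s$ as in Lemma 2. We claim that, with probability at least $1-2Se^{-\iota}$, every $s$ satisfies
$$\sigma_s(V)\ge P_sV-b_s(V),\qquad b_s(V)=c_1\bar\Lambda\,(H\,P_sY_s+1+\theta_s),\tag{5}$$
where $c_1$ depends only on $f$.

If $\rho_s=\infty$, then $P_sV-\sigma_s(V)\le H<22H(1+\kappa)u_s$, and (4) gives (5).

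Otherwise, Bernstein's inequality gives, except with probability $2e^{-\iota}$,
$$-\widehat P_sX_s\le\sqrt{2u_sP_sY_s}+u_s,\qquad\widehat P_sY_s\le2P_sY_s+3u_s .$$
The center has full support, so every $p$ in the ball has the form $(1+\xi)\widetilde P_s$. Lemma 1(d) gives $\widetilde P_s\varphi(|\xi|)\le B\rho_s$. Replacing $\widehat P_s$ by $\widetilde P_s$ changes the means of $X_s$ and $Y_s$ by at most $2\beta_s\le44\kappa u_s$. Applying Lemma 1(e) with $x=|\xi|$ now gives
$$-pX_s\le\sqrt{2u_sP_sY_s}+u_s+2\beta_s+\bar\Lambda\Big(2P_sY_s+3u_s+2\beta_s+\frac{B\rho_s}{H\bar\rho}\Big).$$
Use $\sqrt{2u_sP_sY_s}\le\bar\Lambda P_sY_s+u_s/\bar\Lambda$ and (4). Multiplying by $H$ proves (5).

*Step 3: a subsolution.* The map
$$V\mapsto\big(\max\{0,\ r_s+\gamma P_sV-\gamma b_s(V)\}\big)_s$$
is continuous from $[0,H]^S$ to itself. By Brouwer's theorem it has a fixed point $\bar V$, which we choose as a function of the counts.

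Apply (5) to $\bar V$. Since $\sigma_s(\bar V)\ge0$, we obtain $r_s+\gamma\sigma_s(\bar V)\ge\bar V(s)$. Monotonicity of the robust Bellman operator gives $\widehat V\ge\bar V$. The vector $\bar V$ also satisfies the hypothesis of Lemma 2. That lemma and (3) give
$$d_0V^{\pi^*}-d_0\bar V=H\sum_sd(s)\big[r_s+\gamma P_s\bar V-\bar V(s)\big]\le\gamma H\sum_sd(s)b_s(\bar V)\le12c_1H\bar\Lambda .$$

The total failure probability is at most $7SAe^{-\iota}=\delta$. Finally, $R_f(m)\to0$ as $m\to\infty$, and sublinearity gives $R_f(m/\iota)\le\iota R_f(m)$. ∎

## C Results and Proofs for the Lower Bound

Throughout this appendix, $S\ge16$, $A\ge2$ and $\gamma\ge1/2$. We allow rewards in $[-1,1]$. Replacing $r$ by $(1+r)/2$ transforms every true and robust $Q$-function into $(H+Q)/2$, so it preserves $\widehat\pi$ and halves its suboptimality.

### C.1 The transition kernel

Fix a real $n\ge16$ and an integer $1\le k\le\min\{\sqrt H,S/16\}$. Let $x$ maximize $\varphi(x)/x^2$ on $[n^{-1/2},1/4]$, and put
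$$q=\frac1{4nx^2}\in\Big[\frac4n,\frac14\Big],\qquad w=\frac{k^2}H .$$
Since $\varphi(y)/y^2\le4f(2)$ for $y\ge1/4$, we have
$$q\varphi(x)\ge c\,\omega(1/n).\tag{6}$$

Let $M$ be the largest multiple of $4k$ not exceeding $S/4$, so that $M\ge S/8$. The states are:

- a *ring* $\mathbb Z_M\times\{0,1\}$, whose coordinates we call position and color;
- an entry state $s_0$ and an absorbing state $z$;
- a set $\mathcal I$ of the remaining states, of size at least $S/4$.

Let $G$ be the following kernel on the ring. The position moves by $+1$ or $-1$ with probability $w/2$ each, and otherwise stays. Independently, the new color is $1$ with probability $q$. The distribution $\nu=\mathrm{Uniform}\times\mathrm{Bernoulli}(q)$ is stationary, and $\nu(s)\le1/M$.

One action is called *go*, and all others are called *stop*. Set
$$P^o_{s,\mathrm{go}}=\frac{nG_s+\delta_z}{n+1}\quad\text{on the ring},\qquad P^o_{s_0,\mathrm{go}}=\gamma\delta_{s_0}+(1-\gamma)\nu .$$
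Every other pair leads to $z$.

The pairs $(s,\mathrm{go})$ on the ring are *light*, and each has $\mu$-mass $(n+1)/N$. All other pairs are *heavy* and share the remaining mass equally.

We let $N\to\infty$ with all other parameters fixed. This has two consequences.

- Each heavy pair eventually has mass at least $1/(2SA)$. Since $\bar L_N=o(N)$, all heavy centers are within $o(1)$ of the true rows with probability $1-o(1)$.
- The light transition counts converge in total variation to independent Poisson variables. Their means are $nG_s(s')$ for ring states $s'$, and $1$ for $z$. We compute probabilities of events about these counts under the limit, at an $o(1)$ cost.

For a ring state $s$, let $N_0$ and $N_1$ count its go-transitions into colors $0$ and $1$. Let $E_s$ be the event that no go-transition from $s$ reaches $z$ and that
$$N_0\le n(1-q),\qquad nq+4\sqrt{nq}\le N_1\le nq+5\sqrt{nq}.$$
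Then $\mathbb P(E_s)\ge p_0$ for an absolute constant $p_0>0$. For large Poisson means this follows from the central limit theorem. For bounded means, note that $nq\ge4$, so the last interval contains an integer.

Let $\mathcal C$ be the set of ring states of color $1$. Since $4\sqrt{nq}=8xnq$, on $E_s$ we have
$$1\le N(s,\mathrm{go})\le2n,\qquad\frac q{\widehat P_{s,\mathrm{go}}(\mathcal C)}\le\frac{1+8qx}{1+8x}\le1-2x.\tag{7}$$

### C.2 A guarantee forces large radii

**Lemma 4.** *Suppose the tuning rule has a guarantee. Fix $\eta\in(0,1)$ and a set of states $\mathcal B$ not containing $z$. With probability at least $1-\delta-o(1)$, the ball at every light pair contains a distribution $p$ with $p(\mathcal B)\le P^o_{s,\mathrm{go}}(\mathcal B)+\eta$.*

*Proof.* The balls do not depend on $r$ or $d_0$, so we may choose both. Let $h=\frac12\mathbf 1_{\mathcal B}$, take $d_0=U$, and set
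$$r(s,\mathrm{stop})=h(s),\qquad r(s,\mathrm{go})=h(s)-\gamma P^o_{s,\mathrm{go}}h-\gamma\eta/4 .$$
Then $V^{\pi^*}=h$ and every optimal policy stops everywhere, so $C\le2SA$. A policy that goes at any state has suboptimality at least $\gamma\eta/(4S)$. The guarantee tends to zero. Hence, for large $N$, DRQI stops everywhere with probability at least $1-\delta$.

On this event, $\widehat V(s)=h(s)+\gamma\sigma_{s,\widehat\pi(s)}(\widehat V)$. This gives $\widehat V\ge0$, and then $\widehat V\ge h$. Evaluating at the heavy centers gives $\widehat V(s)\le h(s)+\gamma\widehat V(z)+o(1)$. The case $s=z$ shows that $\widehat V(z)=o(1)$, so $\widehat V=h+o(1)$.

The inequality $\widehat Q(s,\mathrm{go})\le\widehat V(s)$ now reads
$$\sigma_{s,\mathrm{go}}(h)\le P^o_{s,\mathrm{go}}h+\eta/4+o(1).$$
Multiplying by $2$ proves the claim. ∎

**Proposition 3.** *Suppose the tuning rule has a guarantee. There is $\alpha\in(0,1]$, depending only on $f$, such that with probability at least $1-3\delta-o(1)$,*
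$$\rho_{s,\mathrm{go}}\ge\alpha\,\rho_f(1/n)\quad\text{for every ring state $s$ at which $E_s$ occurs.}$$

*Proof.* Apply Lemma 4 to $\mathcal I$, to the complement of $\{z\}$, and to $\mathcal C$, with
$$\eta=\min\{\kappa/(16n),\ qx/4,\ 1/(4n)\}.$$
Fix $s$ at which $E_s$ occurs. Write $\rho$ for its radius and $\widetilde P=(1-\beta)\widehat P+\beta U$ for its center. The ball contains distributions $p_1,p_2,p_3$ with
$$p_1(\mathcal I)\le\eta,\qquad p_2(z)\ge\frac1{2n},\qquad p_3(\mathcal C)\le q(1+x/2).$$
Since $\widetilde P(\mathcal I)\ge\beta/4$, applying (1) to $p_1$ gives
$$\beta\ge8\eta\quad\Longrightarrow\quad\rho\ge\beta f(1/2)/4.\tag{8}$$

*We first show that $\rho\ge c\kappa/n$.* If $\beta\ge\kappa/(2n)$, this follows from (8). Otherwise, $\widetilde P(z)=\beta/S$ gives $t:=p_2(z)/\widetilde P(z)\ge t_S$. The ratio $f(t)/t$ is nondecreasing on $[1,\infty]$. By (1),
$$\rho\ge p_2(z)\frac{f(t)}t\ge\frac1{2n}\cdot\frac S{t_S}=\frac\kappa{2n}.$$

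*We next show that $\rho\ge cq\varphi(x)$.* If $\beta\ge x/2$, this follows from (8) and $\varphi(x)\le f(2)x$. Otherwise, (7) gives $\widetilde P(\mathcal C)\ge q(1-x/2)/(1-2x)\ge q$. Therefore
$$\frac{p_3(\mathcal C)}{\widetilde P(\mathcal C)}\le\frac{(1+x/2)(1-2x)}{1-x/2}\le1-x .$$
By (1), $\rho\ge qf(1-x)\ge q\varphi(x)/B$.

The two bounds and (6) prove the proposition. ∎

### C.3 Large radii lose value

**Proposition 4.** *For each $\alpha\in(0,1]$ there are $S_0$, $c_2>0$ and $\epsilon_0\in(0,1/90]$, depending only on $f$ and $\alpha$, with the following property. Let $S\ge S_0$, $n\ge H/\epsilon_0^2$ and $\rho\ge\omega(1/n)$. There are $r$ and $d_0$ such that $N\ge(n/8)SC$ for large $N$. Moreover, on an event of probability at least $0.97-o(1)$, if $\rho_{s,\mathrm{go}}\ge\alpha\rho$ wherever $E_s$ occurs, then*
$$\mathrm{SubOpt}(\widehat\pi)\ge c_2H\min\{1,\Lambda_k(\rho)\}.$$

*Proof.* Put $\Delta_0=\min\{\Lambda_k(\rho),\epsilon_0\}$ and $\Delta=\alpha\Delta_0/(2B)$. By Lemma 1(c), $\sqrt{H/n}\le\Delta_0$.

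*Step 1: rewards on the ring.* At a state $s$ with position $j$, let
$$V(s)=H\Big(\frac34+\frac1{16}\sin\frac{\pi j}{2k}\Big),\qquad r(s,\mathrm{go})=V(s)-\gamma G_sV .$$
The kernel $G$ multiplies the sine by $1-w(1-\cos\frac\pi{2k})$, and $Hw(1-\cos\frac\pi{2k})\le\pi^2/8$. So these rewards lie in $[1/2,1]$, and $V$ is their value under $G$. Also,
$$\mathrm{Var}_{G_s}(V)\le w\Big(\frac{\pi H}{32k}\Big)^2\le H .$$
Since $\sin\frac\pi{2k}\ge1/k$, the values at positions $j-1$ and $j+1$ differ by at least $\frac H{8k}|\cos\frac{\pi j}{2k}|$.

*Step 2: a biased walk.* Let $\bar G_s$ be the empirical distribution of those go-transitions from $s$ that land on the ring. If there are none, let $\bar G_s=G_s$. Call $s$ *active* if $E_s$ occurs and $\bar G_s$ gives each of the two neighboring positions mass in $[w/4,w]$.

The second condition holds when the two neighbor counts and the total ring count are within a factor $1\pm1/3$ of their means. By Chebyshev's inequality, it fails with probability at most $45/(nw)\le45\epsilon_0^2$. For small $\epsilon_0$, the states are therefore independently active with probability at least $p_0/2$.

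At an active state, obtain $G'_s$ from $\bar G_s$ by moving mass $w\Delta/(4k)$ from the neighboring position of higher value to the other neighboring position. Scale the two colors proportionally. At other states, set $G'_s=\bar G_s$.

Thus $G'_s=(1+\xi)\bar G_s$, where $|\xi|\le\Delta/k\le1$ and $\xi$ vanishes outside the two neighboring positions. Since $\varphi(y)/y$ is nondecreasing,
$$D_f(G'_s\|\bar G_s)\le2Bw\varphi(\Delta/k)\le\alpha w\,\varphi(\Lambda_k(\rho)/k)=\alpha\rho.\tag{9}$$
At active states we also have $(G'_s-\bar G_s)V\le-\frac\Delta{32}|\cos\frac{\pi j}{2k}|$.

*Step 3: the value of the biased walk.* Each of the following holds with probability at least $0.99$ when $S_0$ is large:
$$\sum_{s\text{ active}}\nu(s)\Big|\cos\frac{\pi j}{2k}\Big|\ge\frac{p_0}8,\qquad|\nu(\bar G-G)V|\le15\sqrt{\frac H{nM}},\qquad\sum_s\nu(s)\chi^2(\bar G_s\|G_s)\le\frac{1000}n .$$
Indeed, the first sum has mean at least $p_0/4$ and variance at most $1/M$. For the other two, the ring count $n_s\sim\mathrm{Poisson}(n)$ satisfies $\mathbb E[n_s^{-1};n_s\ge1]\le2/n$. Thus $\nu(\bar G-G)V$ has mean zero and variance at most $2H/(nM)$. Since $G_s$ has at most six atoms, $\mathbb E\chi^2(\bar G_s\|G_s)\le10/n$. Now apply the inequalities of Chebyshev and Markov.

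Work on these three events. The identity $G'_s/G_s-1=(1+\xi)(\bar G_s/G_s-1)+\xi$ gives
$$\chi^2(G'_s\|G_s)\le8\chi^2(\bar G_s\|G_s)+2\Delta^2/H .$$
So Lemma 3 applies with $\tau\le90\Delta_0\le1$. Put $b=\alpha p_0/(512B)$. The value $V'$ under $G'$ satisfies
$$\nu V'-\nu V\le\gamma H\Big(-b+\frac{15}{\sqrt M}\Big)\Delta_0+2H(90\Delta_0)^{3/2}.$$
Let $g=bH\Delta_0/8$, and note that $H^2/n\le H\Delta_0^2$. For large $S_0$ and small $\epsilon_0$, we obtain
$$\nu V'\le\nu V-g,\qquad H^2/n\le g/4.\tag{10}$$

*Step 4: the entry decision.* Take $d_0=\delta_{s_0}$ and set
$$r(s_0,\mathrm{go})=-\gamma(1-\gamma)(\nu V-g/2)\in[-1,0].$$
All rewards not yet specified are zero. Absorption at $z$ lowers the true value of going forever on the ring by at most $H^2/n$. By (10), going forever from $s_0$ has value at least
$$\frac{\gamma(1-\gamma)\,g/4}{1-\gamma^2}\ge\frac g{12}.$$
Stopping at $s_0$ has value zero.

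Stationarity gives $d^{\pi^*}(s,\mathrm{go})\le\nu(s)\le1/M$ on the ring. Hence $C\le\max\{2SA,\ N/(nM)\}\le8N/(nS)$ for large $N$.

It remains to show that DRQI stops at $s_0$. Let $W=V'$ on the ring and $W=0$ elsewhere. Each light center is a mixture of $\bar G_s$, $\delta_z$ and $U$. Replace $\bar G_s$ by $G'_s$ in this mixture, and call the result $p_s$. At active states, $p_s$ lies in the ball by (9) and joint convexity. At other states it is the center itself.

We have $V'\in[H/2,H]$, and the ring contains at most half of the states. Hence $UW\le H/2\le G'_sW$, and so $p_sW\le G'_sW$. It follows that
$$r(s,\mathrm{go})+\gamma\sigma_{s,\mathrm{go}}(W)\le W(s)\quad\text{on the ring}.$$
Evaluating at the center, the backup of $W$ at $(s_0,\mathrm{go})$ is at most $-\gamma(1-\gamma)g/2+o(1)$, by (10). At every other heavy pair it is at most $o(1)$. Monotonicity and contraction therefore give $\widehat V\le W+o(1)$.

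Since stopping has reward zero everywhere, $\widehat V\ge0$. For large $N$ we conclude that
$$\widehat Q(s_0,\mathrm{go})\le-\gamma(1-\gamma)g/2+o(1)<0\le\widehat Q(s_0,\mathrm{stop}).$$
DRQI stops and loses at least $g/12$. Since $\Delta_0\ge\epsilon_0\min\{1,\Lambda_k(\rho)\}$, the proposition follows. ∎

### C.4 Proofs of Theorem 2 and the corollaries

**Proof of Theorem 2.** Take $\alpha$ from Proposition 3, and then $S_0,\epsilon_0,c_2$ from Proposition 4. Let $k^*$ attain $\Lambda(\rho_f(1/m))$, and set
$$k=\max\{1,\lfloor k^*/16\rfloor\},\qquad n=\max\{8m,\ H/\epsilon_0^2\},\qquad\rho=\rho_f(1/n).$$
Then $k^*/32\le k\le k^*$ and $k\le S/16$.

If $n=8m$, sublinearity gives $\Lambda_k(\rho)\ge\Lambda(\rho_f(1/m))/256$. Otherwise, Lemma 1(c) gives $\Lambda_k(\rho)\ge\epsilon_0$. In both cases $H\min\{1,\Lambda_k(\rho)\}\ge cR_f(m)$.

For large $N$, the instance of Proposition 4 satisfies $N\ge mSC$. By Propositions 3 and 4, its suboptimality is at least $cR_f(m)$ with probability at least $0.97-3\delta-o(1)>\delta$. Hence $\varepsilon(m)\ge cR_f(m)$. ∎

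**Proof of Corollary 1.** Suppose $f(1+x)\asymp x^p$ on $[0,1]$. Then $\omega(u)\asymp u^{\min\{p,2\}/2}$ for $u\le1$, and
$$\min\{1,\Lambda(\rho)\}\asymp\min\big\{1,\ k_{\max}^{(1-2/p)_+}(H\rho)^{1/p}\big\}.$$
Total variation has $p=1$, and it equals the Wasserstein distance for the discrete metric. Chi-square, KL, Hellinger and Cressie–Read have $p=2$.

Further, $\kappa\asymp1$ when $f_\infty<\infty$, $\kappa\asymp\log S$ for KL, and $\kappa\asymp S^{1-1/\alpha}$ when $f(t)\asymp t^\alpha$ at infinity. Substitute these into Theorems 1 and 2 and solve for $m$. ∎

**Proof of Corollary 2.** Suppose $f(t)\asymp(\sqrt t-1)^2$. Then $\rho_f(u)\le cu$ and $\varphi^{-1}(y)\le c(\sqrt y+y)$, which gives the bound.

Conversely, suppose the bound holds with constant $c'$. Fix $0<y<1/c'$ and take $H=y^2m$ with $m$ large. Then $\Lambda_1(\rho_f(1/m))\le c'y$, that is,
$$y^2\Big(\sup_{x\ge m^{-1/2}}\frac{\varphi(x)}{x^2}+\frac{f(t_S)}{t_S}\Big)\le\varphi(c'y).$$
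Letting $m,S\to\infty$ shows that $\varphi(x)\le cx^2$ and $f_\infty<\infty$. Since $y$ is arbitrary, it also shows that $\varphi(x)\ge cx^2$ near zero. Assumption 1 gives the same behavior to the left of $1$. Finally, $f$ is continuous and positive away from $1$, and grows linearly at infinity. Hence $f(t)\asymp(\sqrt t-1)^2$. ∎

**Proof of Corollary 3.** Use Proposition 4 with $\alpha=k=1$ and $n=\max\{8m,H/\epsilon_0^2\}$.

(a) At visited pairs, the radii of Panaganti et al. (2023) are at least $\min\{1,\sqrt{S/N(s,a)}\}$. By (7), on $E_s$ they are at least
$$\rho=\min\{1,\sqrt{S/(2n)}\}\ge\omega(1/n).$$
For total variation, $\Lambda_1(\rho)=2H\rho$. The claim follows as in the proof of Theorem 2.

(b) Suppose a guarantee exists. On $E_s$, the unsmoothed center gives $z$ mass zero. By Lemma 4, with probability at least $1-\delta-o(1)$, every such ball contains a distribution that gives $z$ positive mass. Since $f_\infty=\infty$, these radii are infinite. Proposition 4 with a sufficiently large $\rho$ then gives $\varepsilon(m)\ge cH$ for every $m$. This contradicts $\varepsilon(m)\to0$. ∎
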